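# Optimal evaluation complexity for convexly constrained nonconvex optimization when a nonsmooth constraint must also be evaluated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth nonconvex minimization under convex constraints is studied when evaluations of a convex Lipschitz constraint function are counted, in addition to those of the objective and its first $p$ derivatives. These derivatives are assumed Lipschitz continuous, the objective bounded below and its gradient bounded on the initial level set, and a local Slater condition is imposed. It is shown that the optimal dimension-independent number of constraint evaluations for reducing the Euclidean criticality measure $\chi$ to $\epsilon$ is $\Theta(\epsilon^{-4})$ for $p=1$ and $\Theta(\epsilon^{-7/2})$ for every $p\ge2$. For the projected-gradient measure it is $\Theta(\epsilon^{-4})$ for every $p$. Given the problem constants, a deterministic algorithm attains these bounds with $O(\epsilon^{-(p+1)/p})$ objective evaluations. It is also shown that, for $p\ge2$, this last bound is optimal even for polynomials of degree $p+1$ on a known polytope, which answers a question of Hamaguchi, Marumo and Takeda. All lower bounds hold for randomized algorithms, in a dimension that grows as $\epsilon$ decreases.

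## 1 Introduction

In [5], Cartis, Gould and Toint considered the minimization of a smooth, possibly nonconvex function $f$ over a closed convex set $\mathcal F$. Building on [1, 4], they proved that $O(\epsilon^{-(p+1)/p})$ evaluations of $f$ and its first $p$ derivatives suffice to find a feasible point at which
$$
\chi_f(x)=\max\{-\langle\nabla f(x),d\rangle \;:\; x+d\in\mathcal F,\ \|d\|\le1\}
$$
is at most $\epsilon$. Their companion paper [6] obtains the same bound for
$$
\pi_f(x)=\|P_{\mathcal F}[x-\nabla f(x)]-x\|,
$$
where $P_{\mathcal F}$ is the orthogonal projection. The exponent is that of unconstrained optimization, for which it is optimal [3]. Both papers treat evaluations of the functions defining $\mathcal F$ as free, and [5] points out that this confines the theory to cheap constraints such as bounds.

More recently, Hamaguchi, Marumo and Takeda [8] counted exact projections onto $\mathcal F$. Measuring criticality by the distance from $-\nabla f(x)$ to the normal cone, they proved that deterministic algorithms need $\Theta(\epsilon^{-2})$ projections. They also proved that additional smoothness of $f$ does not reduce the number of gradient evaluations, although it does so without constraints (see [15]). For derivative orders $p\ge2$, they left open whether additional smoothness can improve on $\epsilon^{-(p+1)/p}$. When only values and subgradients of a nonsmooth constraint are available, bounds of order $\epsilon^{-4}$ are known for proximal notions of stationarity under Slater-type conditions [2, 9, 11]. Li and Pan [10] obtained optimal bounds for weakly convex minimization in terms of the Moreau envelope.

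Our first objective is to determine how many constraint evaluations are needed in the setting of [5, 6]. The second is to settle the question left open in [8]. Under assumptions AS.1–AS.4 below (Lipschitz derivatives, a gradient bounded on the level set, an objective bounded below, and a convex Lipschitz constraint with a local Slater condition), the optimal dimension-independent orders are as follows.

| Measure | Order | Objective evaluations | Constraint evaluations |
|---|---|---|---|
| $\chi_f$ | $p=1$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| $\chi_f$ | $p\ge2$ | $\epsilon^{-(p+1)/p}$ | $\epsilon^{-7/2}$ |
| $\pi_f$ | $p\ge1$ | $\epsilon^{-(p+1)/p}$ | $\epsilon^{-4}$ |

In each row, one deterministic algorithm attains both entries. Each entry is also a lower bound for randomized algorithms, even if the other function is completely known. For $p\ge2$, all lower bounds hold for polynomial objectives. This last fact and the column of constraint evaluations are the contributions of the paper. In particular, the two measures of [5] and [6] have different complexities once the constraints are counted.

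Lower bounds for $\pi_f$ or for the normal-cone distance do not transfer to $\chi_f$, which can be as small as $\pi_f^2$. For $\chi_f$, a descent direction whose slope is of order $\epsilon$ is detected only if it remains feasible over a distance of order one. Our examples keep such a direction available at every stage of a long chain, although each stage yields a decrease much smaller than $\epsilon$.

Several of our tools are borrowed. The algorithm combines Polyak's switching rule [13] with the regret and averaging argument of Cutkosky, Mehta and Orabona [7], in which the exponent $7/2$ appears for stochastic unconstrained problems. The lower bounds use chains of hidden coordinates [3], Nemirovski's decreasing offsets [12] and a Gaussian change of measure in the style of [14]. A random polynomial is used to hide directions in the convex setting in [17].

Section 2 presents the algorithm. Sections 3 and 4 give the lower bounds on constraint and objective evaluations, respectively, and Section 5 discusses the results.

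## 2 An algorithm and its complexity

We consider the problem
$$
\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in\mathcal X : c(x)\le0\},\tag{2.1}
$$
and a given starting point $x_0\in\mathcal F$. The set $\mathcal X\subseteq\mathbb R^n$ collects the cheap constraints and is known. A *constraint evaluation* returns the value and a subgradient of $c$, which may be the maximum of many convex functions. An *objective evaluation* returns $f$ and its derivatives up to order $p$. Vector norms are Euclidean, and tensors carry the induced norm unless stated otherwise. We make the following assumptions.

**AS.1** The set $\mathcal X$ is closed and convex, and $c:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz.

**AS.2** There is an $r\in(0,1]$ such that, for every $x\in\mathcal F$, some $\hat x\in\mathcal X$ satisfies $\|\hat x-x\|\le1$ and $c(\hat x)\le-r$.

**AS.3** The function $f$ is $p$ times continuously differentiable near $\mathcal F$. A constant $L\ge1$ bounds, on $\mathcal F$, its derivatives of orders $2$ to $p$ and the Lipschitz constant of its $p$-th derivative. Moreover, $\|\nabla f(x)\|\le L$ whenever $x\in\mathcal F$ and $f(x)\le f(x_0)$.

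**AS.4** We have $f(x)\ge f(x_0)-\Delta$ for all $x\in\mathcal F$.

If $\mathcal F$ is bounded, AS.2 follows from Slater's condition by convexity. The choice $c\equiv-1$ gives problems with cheap constraints only.

The algorithm searches for a feasible direction of length up to one and takes a short step along it. If the search fails, an average of the directions tried gives a critical point.

> **Algorithm 2.1.** Given $\epsilon\in(0,1]$, $L$ and $r$, set
> $$q=\min(p,2),\quad \omega=\frac{\epsilon}{24L},\quad \tau=\omega^{1/q},\quad \mu=\Big\lceil\frac{\omega^{1/p}}{\tau}\Big\rceil,\quad K=\Big\lceil\Big(\frac{72L}{r\epsilon}\Big)^2\Big\rceil .$$
> For $k=0,1,\ldots$, perform the following steps.
>
> 1. If $\mu$ divides $k$, evaluate the objective at $x_k$ and let $T$ be its Taylor polynomial of degree $p$ there. Otherwise keep the previous $T$. Set $g=\nabla T(x_k)$. Set $H=\nabla^2T(x_k)$ if $q=2$, and $H=0$ if $q=1$.
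> 2. Let $\mathcal D=\{d:\|d\|\le1,\ x_k+d\in\mathcal X\}$ and $d_1=0$. For $i=1,\ldots,K$:
>    - (a) Evaluate $c$ and a subgradient $a_i$ at $x_k+d_i$.
>    - (b) If $c(x_k+d_i)>0$, set $v_i=3La_i$. Otherwise call $i$ *feasible* and set $v_i=g+\frac\tau2Hd_i$.
>    - (c) If $i$ is feasible and $\langle v_i,d_i\rangle\le-\epsilon/4$, set $x_{k+1}=x_k+\tau d_i$ and start iteration $k+1$.
>    - (d) Set $d_{i+1}=P_{\mathcal D}[d_i-v_i/(3L\sqrt K)]$.
> 3. Let $\bar d$ be the mean of $d_i$ over the feasible indices, and terminate with $x_\epsilon=x_k+\frac\tau2\bar d$.

The index $i=1$ is always feasible, so Step 3 is well defined. By convexity, all $x_k$ and $x_\epsilon$ belong to $\mathcal F$. We begin with the accuracy of the model and the decrease obtained at each step.

**Lemma 2.1.** *Suppose that AS.1 and AS.3 hold. At every iteration $k$,*
$$
\|\nabla f(x_k+s)-g-Hs\|\le\epsilon/8\quad\text{whenever } x_k+s\in\mathcal F,\ \|s\|\le\tau. \tag{2.2}
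$$
*Moreover $\|H\|\le2L$ and $\|v_i\|\le3L$. If $x_{k+1}$ is defined, then $f(x_{k+1})\le f(x_k)-\tau\epsilon/8$.*

**Proof.** The distance from $x_k$ to the point at which $T$ was computed is at most $(\mu-1)\tau\le\omega^{1/p}$. Taylor's theorem gives $\|g-\nabla f(x_k)\|\le L\omega$ and, if $q=2$, $\|H-\nabla^2f(x_k)\|\le L\omega^{(p-1)/p}$. Hence $\|H\|\le2L$. Since $\tau\le\omega^{1/p}$, the left side of (2.2) is at most $L\tau^q+2L\omega=\epsilon/8$.

Integrating (2.2) along an accepted step gives
$$
f(x_k+\tau d_i)-f(x_k)\le\tau\langle g+\tfrac\tau2Hd_i,d_i\rangle+\tau\epsilon/8\le-\tau\epsilon/8 .
$$
Thus $f(x_k)\le f(x_0)$ for all $k$. It follows that $\|g\|\le2L$, and hence that $\|v_i\|\le3L$. $\square$

We next consider an iteration at which no step is accepted.

**Lemma 2.2.** *Suppose that AS.1–AS.3 hold. If Step 3 is reached, then $\chi_f(x_\epsilon)\le\epsilon$.*

**Proof.** Let $u\in\mathcal D$. Since projections are nonexpansive,
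$$
\|d_{i+1}-u\|^2\le\|d_i-u\|^2-\frac{2\langle v_i,d_i-u\rangle}{3L\sqrt K}+\frac1K .
$$
Set $\theta=\epsilon/(72L)$. Summing and using $\sqrt K\ge1/(\theta r)$, we obtain
$$
\sum_{i=1}^K\langle v_i,d_i-u\rangle\le3L\sqrt K\le3L\theta rK. \tag{2.3}
$$
Now let $\|d\|\le1$ and $x_k+d\in\mathcal F$. Take $\hat x$ from AS.2 at $x_k$, and choose $u=(1-\theta)d+\theta(\hat x-x_k)$. Then $u\in\mathcal D$ and $c(x_k+u)\le-\theta r$. By the subgradient inequality, every infeasible index contributes at least $3L\theta r$ to the sum in (2.3). The mean contribution of the feasible indices is therefore at most $3L\theta r$.

Let $\bar v$ and $\sigma$ be the means of $v_i$ and $\langle v_i,d_i\rangle$ over the feasible indices. As $\|u-d\|\le2\theta$, we deduce that
$$
\sigma-\langle\bar v,d\rangle\le9L\theta=\epsilon/8 .
$$
The choice $d=0$ gives $\sigma\le\epsilon/8$. Because no step was accepted, we also have $\sigma>-\epsilon/4$, and hence
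$$
\langle\bar v,d\rangle\ge-3\epsilon/8\quad\text{whenever }\|d\|\le1,\ x_k+d\in\mathcal F. \tag{2.4}
$$

The difference $\sigma-\langle\bar v,\bar d\rangle$ is the mean of $\frac\tau2\langle H(d_i-\bar d),d_i-\bar d\rangle$, and the mean of $\|d_i-\bar d\|^2$ is at most one. Consequently
$$
\langle\bar v,x_\epsilon-x_k\rangle=\tfrac\tau2\langle\bar v,\bar d\rangle\le\frac{\epsilon}{16}+\frac{\tau^2\|H\|}{4}\le\frac\epsilon{12}.
$$
Finally, let $y\in\mathcal F$ with $\|y-x_\epsilon\|\le1$. Then (2.4) applies to $d=\frac23(y-x_k)$. Since $\bar v=g+H(x_\epsilon-x_k)$, inequality (2.2) gives
$$
\langle\nabla f(x_\epsilon),x_\epsilon-y\rangle\le\frac\epsilon8+\frac\epsilon{12}+\frac{9\epsilon}{16}<\epsilon.\qquad\square
$$

The *$\pi$-variant* of Algorithm 2.1 uses $q=1$ for every $p$. It replaces $x_k+d$ by $x_k+\omega d$ in the definition of $\mathcal D$ and in the arguments of $c$, and it returns $x_\epsilon=x_k$ in Step 3.

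**Theorem 2.3.** *Suppose that AS.1–AS.4 hold. Algorithm 2.1 returns $x_\epsilon\in\mathcal F$ with $\chi_f(x_\epsilon)\le\epsilon$ after at most*
$$
1+8\Delta(24L)^{1/p}\epsilon^{-(p+1)/p}
$$
*objective evaluations and at most*
$$
\Big\lceil\Big(\frac{72L}{r\epsilon}\Big)^2\Big\rceil\Big(1+8\Delta(24L)^{1/q}\epsilon^{-(q+1)/q}\Big)=O(\epsilon^{-3-1/q})
$$
*constraint evaluations, where $q=\min(p,2)$. The $\pi$-variant returns $x_\epsilon\in\mathcal F$ with $\pi_f(x_\epsilon)\le\epsilon$ within the same bounds with $q=1$.*

**Proof.** By Lemma 2.1, at most $8\Delta/(\tau\epsilon)$ steps are accepted. Each iteration uses at most $K$ constraint evaluations. The objective is evaluated once every $\mu$ iterations, and $\mu\tau\ge\omega^{1/p}$. Together with Lemma 2.2, this proves the first statement.

For the $\pi$-variant we have $\tau=\omega$, so the iterates remain feasible, and Lemma 2.1 and the counts are unchanged. The function $d\mapsto c(x_k+\omega d)/\omega$ is convex, $1$-Lipschitz and at most $-r$ at $d=\hat x-x_k$. The derivation of (2.4) therefore applies, with $\bar v=g$. Together with (2.2), it shows that, at termination,
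$$
\langle\nabla f(x_k),d\rangle\ge-\epsilon/2\quad\text{whenever }\|d\|\le1,\ x_k+\omega d\in\mathcal F .
$$
Let $s=P_{\mathcal F}[x_k-\nabla f(x_k)]-x_k$, so that $\langle\nabla f(x_k),s\rangle\le-\|s\|^2$. If $\|s\|>\epsilon$, the direction $d=s/\|s\|$ contradicts the last display. Hence $\pi_f(x_k)\le\epsilon$. $\square$

For later use, note that if $x\in\mathcal F$, $x^+=P_{\mathcal F}[x-\nabla f(x)]$ and $\nabla f$ is $L_1$-Lipschitz on $\mathcal F$, the optimality condition for the projection gives
$$
\langle\nabla f(x^+),d\rangle\ge-(1+L_1)\,\pi_f(x)\,\|d\|\quad\text{whenever }x^++d\in\mathcal F. \tag{2.5}
$$

## 3 A lower bound on constraint evaluations

In this section the algorithm knows $f$ and $\mathcal X$ completely and may be randomized. It may evaluate $c$ anywhere, and it receives the value and the whole subdifferential. Its output need not be a point it has evaluated. Algorithms are assumed measurable, $\epsilon$ is sufficiently small, and $C$ denotes absolute constants.

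Set $\lambda=64\epsilon$. We treat three cases together, each defined by parameters $h,\beta$ and a function $\phi$ of two variables.

- **Case A** ($\chi_f$, $p\ge2$): $h=\sqrt\lambda$, $\beta=1$ and $G(u,w)=wu^2$.
- **Case B** ($\chi_f$, $p=1$): $h=\lambda$, $\beta=1$ and $G(u,w)=\sqrt2\,wu^2/\sqrt{h^2+u^2+w^2}$.
- **Case C** ($\pi_f$, any $p$): $h=\beta=\lambda$ and $\phi(\xi,w)=-\xi w$.

In Cases A and B we define
$$
E(\xi,w)=\frac{\lambda}{2h}(\xi-h)^2+\xi^4+G(\xi-h,w),\qquad
\phi(\xi,w)=E(\xi,w)+\lambda(\xi-w)-\frac{\lambda h}2. \tag{3.1}
$$
Let $\mathcal R=[-\beta,\beta]\times[0,4\beta]$.

**Lemma 3.1.** *In all cases, $\phi$ and $\nabla\phi$ vanish at the origin, and $\|\nabla^2\phi\|\le C$ on $\mathcal R$. In Cases A and C, the same bound holds for all higher derivatives. In Cases A and B, with $u=\xi-h$, we have on $\mathcal R$ that*
$$
E\ge0,\qquad u\,\partial_uG\ge0,\qquad 0\le\partial_wG\le2\lambda u^2/h^2,\qquad\|\nabla\phi\|^2\le C(E+\lambda^2). \tag{3.2}
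$$

**Proof.** Case C is immediate. In the other cases, the claims at the origin follow from $G(u,0)=0$ and $\partial_wG(-h,0)=\lambda$.

In Case A, $\phi$ is a quartic with bounded coefficients, and $\nabla E=(hu+4\xi^3+2wu,\ u^2)$. The first three parts of (3.2) are clear. The last follows from $h^2u^2\le2E$, $\xi^6\le E$, $w^2u^2\le4E$ and $u^4\le8\xi^4+8\lambda^2$.

In Case B, $G$ is positively homogeneous of degree two in $(u,w,h)$ and smooth away from the origin. Its second derivatives are thus bounded independently of $h$. With $\rho^2=h^2+u^2+w^2$,
$$
\partial_uG=\sqrt2\,wu\,(2\rho^2-u^2)/\rho^3,\qquad\partial_wG=\sqrt2\,u^2(h^2+u^2)/\rho^3 .
$$
These formulae give the second and third parts of (3.2), as well as $\|\nabla G\|\le C|u|$. The other two parts follow from $E\ge u^2/2+\xi^4$. $\square$

We now build the problem. Define
$$
N=\Big\lfloor\frac1{\lambda h}\Big\rfloor,\qquad D=\lfloor\lambda^{-2}\rfloor,\qquad M=(N-1)D+1,\qquad B=N+(N-1)D,
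$$
$$
\zeta=\frac{\epsilon^3}{B},\qquad\eta=\frac{\zeta}{6M},\qquad m=\Big\lceil\frac{4MB}{\eta^2}\Big\rceil,
$$
and note that $N\lambda^2\le1$. The variable is $x=(z,t)$, where $t$ is a scalar and $z$ consists of $B$ blocks $z_b$. There are $N$ *stage blocks*, the $j$-th of which contains the $m$ pairs $(\xi_{j,s},w_{j,s})$, $s=1,\ldots,m$. For each $j<N$ and $i\le D$ there is also a *delay block*, containing the $m$ scalars $y_{j,i,s}$.

The set $\mathcal X$ is defined by simple bounds: every pair lies in $\mathcal R$, every $y_{j,i,s}$ lies in $[0,4\beta]$, and $t$ is free. We set
$$
f(z,t)=t+\sum_{j=1}^N\sum_{s=1}^m\phi(\xi_{j,s},w_{j,s}),\qquad x_0=(0,1).
$$

The constraint depends on a hidden *label* $s_b\in\{1,\ldots,m\}$ for each block. We write $\xi_j$, $w_j$ and $y_{j,i}$ for the coordinates selected by the labels, and $z^\perp$ for the vector of all other coordinates of $z$. Let
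$$
P_J=-\lambda\xi_1+\lambda\sum_{j<J}(w_j-\xi_{j+1})_+,\qquad Q_J=P_J+\lambda(w_J)_+\qquad(J=1,\ldots,N).
$$
The *pieces* $\psi_1,\ldots,\psi_M$ are the functions $Q_J-y_{J,i}$, for $J<N$ and in lexicographic order of $(J,i)$, followed by $\psi_M=Q_N$. Each is convex and $\sqrt3$-Lipschitz.

Let $\mathcal S_b$ be the coordinate plane or line selected in block $b$. Let $\mathcal B_b$ be the convex hull of the ball of radius $\zeta$ in that block and the ball of radius $5$ in $\mathcal S_b$, both centred at the origin. With $\delta(z)=\operatorname{dist}(z,\prod_b\mathcal B_b)$, define
$$
c(z,t)=\frac13\max\Big\{\max_{\ell\le M}\Big[\psi_\ell(z)+\zeta\,\frac{M-\ell}{M}(1+\|z\|)\Big]-t,\ \ \delta(z)-1\Big\}. \tag{3.3}
$$

The idea in Cases A and B is as follows. Once $\xi_{j-1}$ is near $h$, the objective decreases at a rate close to $\lambda$ along $w_{j-1}$, over the whole range of that variable. The constraint ties $w_{j-1}$ to $\xi_j$, so criticality forces $\xi_j$ to be near $h$ as well. This gains only $O(\lambda h)$ in objective value, and the label of stage $j$ lies behind $D$ delay pieces.

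**Lemma 3.2.** *For all labels, AS.1–AS.4 hold with $r=1/24$ and absolute constants $L$ and $\Delta$. This is so for $p=1$ in Case B, and for every $p$ in Cases A and C.*

**Proof.** AS.1 and the feasibility of $x_0$ are clear from (3.3). On $\mathcal X$, the selected part of each block has norm at most $5$. Since $\mathcal B_b$ also lies within distance $\zeta$ of $\mathcal S_b$, we have
$$
\|z^\perp\|-\zeta\sqrt B\le\delta(z)\le\|z^\perp\|\quad\text{on }\mathcal X. \tag{3.4}
$$
Hence, on $\mathcal F$,
$$
\|z^\perp\|\le7/6,\qquad1+\|z\|\le8\sqrt B. \tag{3.5}
$$
Given $x\in\mathcal F$, obtain $\hat x$ by multiplying $z^\perp$ by $3/4$ and adding $1/2$ to $t$. Then $\hat x\in\mathcal X$, $\|\hat x-x\|\le1$ and $3c(\hat x)\le-1/8$, which is AS.2.

Because $f$ is separable, Lemma 3.1 gives the required bounds on derivatives of order two and higher. The same lemma and (3.5) show that the unselected pairs contribute at most $C$ to $|f|$ and to $\|\nabla f\|$ on $\mathcal F$.

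In Case C, the selected pairs have total squared norm at most $17N\lambda^2\le17$, and $t\ge Q_N\ge-\lambda\beta$. The remaining claims follow. In Cases A and B, feasibility gives $t\ge Q_N\ge\lambda\sum_j(w_j-\xi_j)$, so that (3.1) yields
$$
f(x)\ge\sum_{j=1}^NE(\xi_j,w_j)-\frac{N\lambda h}2-C .
$$
This proves AS.4 and shows that $\sum_jE(\xi_j,w_j)\le C$ on the level set. The last part of (3.2) then bounds $\|\nabla f\|$ there. $\square$

We next identify the directions used to test criticality.

**Lemma 3.3.** *Let $x\in\mathcal F$, $1\le j\le N$ and $\alpha=\beta/2$. Define a displacement $d$ in one of the following situations.*

1. *If $\xi_j\ge0$, decrease $\xi_j$ by $\alpha$ and increase $t$ by $\lambda\alpha$.*
2. *If $\xi_j\le\alpha$, $j\ge2$ and $w_{j-1}\le3\beta$, increase both $\xi_j$ and $w_{j-1}$ by $\alpha$.*
3. *If $\xi_j\le\alpha$, and either $j=1$ or $w_{j-1}>3\beta$, increase $\xi_j$ by $\alpha$ and decrease $t$ by $\lambda\alpha$.*

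*In situations 2 and 3 with $j\ge2$, also replace every $y_{j-1,i}$ by $\min(y_{j-1,i}+\lambda\alpha,4\beta)$. Then there is a $d'$ such that*
$$
x+d'\in\mathcal F,\qquad\|d'\|\le\min(1,\beta+\epsilon^2),\qquad\langle\nabla f(x),d'\rangle\le\langle\nabla f(x),d\rangle+\epsilon^2 .
$$

**Proof.** In each situation $x+d\in\mathcal X$ and, since $D\lambda^2\le1$, $\|d\|\le\sqrt3\alpha\le\beta$. We first show that $d$ does not increase $\max_\ell\psi_\ell-t$. On $\mathcal X$ we have
$$
P_1\le\cdots\le P_N\le Q_N,\qquad Q_J\le P_{J+1}+\lambda\beta\quad(J<N). \tag{3.6}
$$
In particular, a piece whose delay variable equals $4\beta$ is at most $Q_N$ and may be ignored.

In situation 1, every piece increases by at most $\lambda\alpha$. In situation 2, the only $Q_J$ that changes is $Q_{j-1}$. It increases by $\lambda\alpha$, which the delay variables compensate.

In situation 3 with $j=1$, every piece decreases by $\lambda\alpha$. If $j\ge2$, then $w_{j-1}-\xi_j\ge2\beta$ before and after the move. The pieces with $J\ge j-1$ therefore decrease by $\lambda\alpha$ or may be ignored. Those with $J<j-1$ may also be ignored, because (3.6) gives $Q_J\le P_{j-1}+\lambda\beta\le P_j\le Q_N$ at $x+d$. This proves the claim.

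The vector $z^\perp$ is unchanged, so (3.5) also holds at $x+d$. By (3.3)–(3.5), $3c$ differs from $\max\{\max_\ell\psi_\ell-t,\ \|z^\perp\|-1\}$ by at most $8\zeta\sqrt B$ at both points. Hence $3c(x+d)\le16\zeta\sqrt B$. Set
$$
\theta=128\zeta\sqrt B,\qquad d'=(1-\theta)d+\theta(\hat x-x),
$$
with $\hat x$ as in the proof of Lemma 3.2. By convexity, $x+d'\in\mathcal F$ and $\|d'\|\le1$. Moreover $\|d'-d\|\le2\theta$, and $\|\nabla f(x)\|\le1+C\|z\|\le C\sqrt B$. The conclusion follows since $\theta\sqrt B=128\epsilon^3$. $\square$

These directions show that every critical point reveals the label of the last stage.

**Lemma 3.4.** *Let $x\in\mathcal F$. Suppose that $\chi_f(x)\le\epsilon$ in Case A or B, or that $\pi_f(x)\le\epsilon$ in Case C. Then $\xi_N\ge h/4$.*

**Proof.** In Cases A and B we prove that $|\xi_j-h|\le h/4$ for all $j$. Otherwise, let $j$ be the first index for which this fails.

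If $\xi_j>5h/4$, then (3.2) gives $\partial_\xi E(\xi_j,w_j)\ge\lambda/4$. The displacement of situation 1 satisfies
$$
\langle\nabla f(x),d\rangle=-\tfrac12\partial_\xi E(\xi_j,w_j)\le-\lambda/8 .
$$
If $\xi_j<3h/4$, then $\partial_\xi E(\xi_j,w_j)\le-\lambda/4+4h^3\le-3\lambda/16$, and situation 2 or 3 applies. In situation 3,
$$
\langle\nabla f(x),d\rangle=\tfrac12\partial_\xi E(\xi_j,w_j)\le-3\lambda/32 .
$$
In situation 2, the minimality of $j$ and (3.2) give $\partial_wE(\xi_{j-1},w_{j-1})\le\lambda/8$, whence
$$
\langle\nabla f(x),d\rangle=\tfrac12\big[\partial_\xi E(\xi_j,w_j)+\partial_wE(\xi_{j-1},w_{j-1})\big]\le-\lambda/32 .
$$
In every event, Lemma 3.3 gives $\chi_f(x)\ge2\epsilon-\epsilon^2>\epsilon$, a contradiction.

In Case C we work at the point $x^+$ of (2.5), where $L_1=1$. Suppose that $\xi_j<\lambda/2$ at $x^+$ for some $j$, and take the first such $j$. The directional derivative along $d$ is $-\alpha(w_j+\xi_{j-1})$ in situation 2 and $-\alpha(w_j+\lambda)$ in situation 3. Both are at most $-\lambda^2/4$. Lemma 3.3 provides a feasible $d'$ with $\|d'\|\le65\epsilon$ and $\langle\nabla f(x^+),d'\rangle\le-1023\epsilon^2$, which contradicts (2.5). Thus $\xi_N\ge\lambda/2$ at $x^+$, and $\xi_N\ge\lambda/2-\epsilon\ge h/4$ at $x$. $\square$

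It remains to show that each evaluation uncovers at most one further piece.

**Theorem 3.5.** *There are absolute constants $L,\Delta,r,\kappa>0$ with the following property. For every sufficiently small $\epsilon$ and each of the three cases below, there are a set $\mathcal X$ defined by simple bounds, a point $x_0$ and an objective $f$, in dimension polynomial in $1/\epsilon$, such that every randomized algorithm knowing these data fails with probability at least $3/4$ on some problem (2.1) satisfying AS.1–AS.4.*

- *(A) The order $p$ is arbitrary, $f$ is a quartic polynomial, and the algorithm must find $x\in\mathcal F$ with $\chi_f(x)\le\epsilon$ using at most $\kappa\epsilon^{-7/2}$ constraint evaluations.*
- *(B) The order is $p=1$, and the algorithm must find $x\in\mathcal F$ with $\chi_f(x)\le\epsilon$ using at most $\kappa\epsilon^{-4}$ constraint evaluations.*
- *(C) The order $p$ is arbitrary, $f$ is quadratic, and the algorithm must find $x\in\mathcal F$ with $\pi_f(x)\le\epsilon$ using at most $\kappa\epsilon^{-4}$ constraint evaluations.*

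**Proof.** Since $M-1\ge1/(2\lambda^3h)$, it suffices to consider an algorithm making $M-1$ evaluations. We regard its output as its $M$-th point. Choose the labels independently and uniformly.

Let $I_\ell$ be the set of blocks occurring in $\psi_1,\ldots,\psi_\ell$, with $I_0=\emptyset$. Define $c_\ell$ as in (3.3), but keep only the first $\ell$ pieces and, for $b\notin I_{\ell-1}$, replace $\mathcal B_b$ by the ball of radius $\zeta$. Then $c_\ell$ depends only on the labels in $I_\ell$. We claim that $c=c_\ell$ in a neighbourhood of any point at which
$$
\|P_{\mathcal S_b}z_b\|\le\eta\|z_b\|\quad\text{for all }b\notin I_{\ell-1}. \tag{3.7}
$$

Consider the pieces first. If the selected coordinates outside $I_{\ell-1}$ are set to zero, then $\psi_\ell,\ldots,\psi_M$ all take the same value. Under (3.7), we therefore have, for $\ell'>\ell$,
$$
\psi_{\ell'}(z)-\psi_\ell(z)\le2\sqrt3\,\eta\|z\|<\frac\zeta M(1+\|z\|).
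$$
The offsets in (3.3) thus make all pieces after the $\ell$-th inactive near $z$.

Consider next a block $b\notin I_{\ell-1}$. If $z_b\ne0$, then $5\|P_{\mathcal S_b}z_b\|<\zeta\|z_b\|$, and this strict inequality persists nearby. It implies that $\mathcal B_b$ lies in the half-space $\{v:\langle z_b,v\rangle\le\zeta\|z_b\|\}$, so that $\operatorname{dist}(z_b,\mathcal B_b)=(\|z_b\|-\zeta)_+$. If $z_b=0$, both sides of this identity vanish nearby. The claim follows.

Now run the algorithm with its $\ell$-th evaluation answered by $c_\ell$. Its $\ell$-th point is then independent of the labels outside $I_{\ell-1}$. For a fixed $z_b$ and a uniform label, the mean of $\|P_{\mathcal S_b}z_b\|^2$ is $\|z_b\|^2/m$. By Markov's inequality and a union bound, all $M$ points satisfy their conditions (3.7) with probability at least $1-MB/(m\eta^2)\ge3/4$.

On this event, the run coincides with the run on $c$. The last stage block does not belong to $I_{M-1}$. A feasible output therefore satisfies $|\xi_N|\le\eta\|z\|\le8\eta\sqrt B<h/4$, and it is not critical by Lemma 3.4. By averaging, some fixed choice of labels gives a failure probability of at least $3/4$. $\square$

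## 4 A lower bound on objective evaluations

We now reverse the roles: the feasible set is known and the objective is not. For $p=1$, the randomized lower bound $\Omega(\epsilon^{-2})$ of [3] for unconstrained problems with Lipschitz gradient applies to our class. Indeed, in that case $\chi_f=\pi_f=\|\nabla f\|$, and $\|\nabla f\|^2\le2L\Delta$ on the level set. We therefore fix $p\ge2$, and constants may now depend on $p$.

The examples of [3] have derivatives of order above $p+1$ that grow as $\epsilon$ decreases. To avoid this, we use polynomials. Let $\varphi$ be the monic polynomial of degree $p+1$ defined by
$$
\varphi(0)=0,\qquad\varphi'(v)=(p+1)\,v^{p-2}\Big(v-1+\frac1p\Big)^2+\frac1{16}.
$$
It satisfies
$$
\varphi'\ge1/16\ \text{ on }[0,\infty),\qquad\varphi'\le13/16\ \text{ on }[0,1]. \tag{4.1}
$$
For $p=2$ this is immediate. For $p\ge3$, the first term of $\varphi'$ equals $(p+1)/p^2\le3/4$ at $v=1$. At its only interior local maximizer, it equals this number multiplied by $4(1-1/p)^p(1-2/p)^{p-2}\le4/(3e)<1$.

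Let $h>0$ be small, $\lambda=h^p$ and $N=\lfloor h^{-(p+1)}\rfloor$. The variable is again $x=(z,t)$, where $z$ now has entries $z_{j,s}$ for $j\le N$ and $s\le m$. For a constant $R\ge2$ chosen below, take $c\equiv-1$, $x_0=0$ and
$$
\mathcal F=\mathcal X=\Big\{(z,t):z\in[0,1]^{Nm},\ \ t=\lambda\sum_{j,s}z_{j,s}\le R\Big\}.
$$
On this polytope, $\|z\|\le\varrho:=\sqrt{R/\lambda}$. Given labels $s_1,\ldots,s_N$, write $\xi_j=z_{j,s_j}$ and $\xi_0=h$. For a tensor $Z$ of order $p+1$, define
$$
F(z)=h^{p+1}\sum_{j,s}\varphi\Big(\frac{z_{j,s}}h\Big)-\frac78\sum_{j=1}^N\xi_{j-1}^p\xi_j+Z[z]^{p+1},
$$
$$
f(z,t)=F(z)+\varphi'(0)\Big(t-\lambda\sum_{j,s}z_{j,s}\Big).
$$
Thus $f=F$ on $\mathcal F$. The added term moves the linear part of the first sum to the single variable $t$, which keeps the gradient bounded.

We call $Z$ *small* if $Z[z]^{p+1}$ and all its derivatives have norm at most $\lambda/32$ for $\|z\|\le2\varrho$. This holds whenever $\|Z\|\le\nu_0$, where $\nu_0$ is a suitable constant multiple of $\lambda\varrho^{-(p+1)}$. Note that $\nu_0$ does not depend on $m$.

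**Lemma 4.1.** *There are $R$, $L$ and $\Delta$, depending only on $p$, such that the following holds for all sufficiently small $h$, all $m$, all labels and all small $Z$. Assumptions AS.1–AS.4 are satisfied, and $\chi_f(x)\ge\lambda/64$ at every $x\in\mathcal F$ with $\xi_N<h$.*

**Proof.** Young's inequality gives $\sum_j\xi_{j-1}^p\xi_j\le h^{p+1}+\sum_{j\ge1}\xi_j^{p+1}$ on $\mathcal F$. By (4.1), and because $\varphi$ is monic, there are $a,C>0$ such that, for $v\ge0$,
$$
\min\{\varphi(v),\ v\varphi'(v)\}\ge a(v+v^{p+1}),
$$
$$
\min\{\varphi(v)-\tfrac78v^{p+1},\ \ v\varphi'(v)-\tfrac78(p+1)v^{p+1}\}\ge a(v+v^{p+1})-C .
$$
Apply the second inequality to the $N$ selected coordinates and the first to all others. Using Euler's identity for the homogeneous terms and $Nh^{p+1}\le1$, we obtain, on $\mathcal F$,
$$
\min\{f(x),\ \langle\nabla f(x),x\rangle\}\ge a\Big(t+\sum_{j,s}z_{j,s}^{p+1}\Big)-C_1, \tag{4.2}
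$$
where $C_1$ is independent of $R$. This proves AS.4. We fix $R$ so that $a(R-1)\ge C_1+1$.

Apart from the term in $Z$, the nonlinear part of $f$ is a sum of polynomials in at most two variables, with bounded coefficients, and each variable occurs in at most three of them. All derivatives of order at least two are therefore bounded by a constant on $\mathcal F$.

Once its linear part is removed, $h^{p+1}\varphi(v/h)$ has a derivative of magnitude at most $C(v^p+h^{p-1}v)$. The square of this is at most $C(v^{p+1}+\lambda v)$ on $[0,1]$. The coupling term $\xi_{j-1}^p\xi_j$ has a gradient of norm at most $C(\xi_{j-1}^p+\xi_j^p)$. Hence
$$
\|\nabla f(x)\|^2\le C\Big(1+t+\sum_{j,s}z_{j,s}^{p+1}\Big),
$$
which is bounded on the level set by (4.2). This proves AS.3, and AS.1 and AS.2 are trivial.

Now suppose that $\xi_N<h$, and let $j$ be the first index with $\xi_j<h$. Then $\xi_{j-1}\ge h$, and (4.1) gives
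$$
\frac{\partial F}{\partial\xi_j}\le\lambda\Big(\frac{13}{16}-\frac78+\frac1{32}\Big)=-\frac\lambda{32}.
$$
If $t\le R-1$, we may increase $\xi_j$ by $1/2$ and $t$ by $\lambda/2$, which shows that $\chi_f(x)\ge\lambda/64$. If $t>R-1$, then $\langle\nabla f(x),x\rangle\ge1$ by (4.2), and $\|x\|\ge1$. The direction $-x/\|x\|$ then gives $\chi_f(x)\ge1/(\varrho+R)\ge\lambda/64$. $\square$

If $Z=0$, a single evaluation at a random point reveals all labels. We therefore choose $Z$ at random and use the following standard change of measure.

**Lemma 4.2.** *Let $Y=\vartheta+W$, where $W$ is a standard Gaussian vector. Suppose that the projections of $Y$ onto finitely many increasing subspaces are observed, each subspace being determined by the earlier observations. Let $\Pi$ be the last projector. If $\mathcal A$ is an event determined by the observations, on which $\|\Pi\vartheta\|^2\le b$, then*
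$$
\mathbb P_\vartheta(\mathcal A)\le\big(e^b\,\mathbb P_0(\mathcal A)\big)^{1/2},
$$
*where the subscript indicates the mean of $Y$.*

**Proof.** The observations amount to reading the coordinates of $Y$ along adaptively chosen orthonormal vectors. Given the past, each new coordinate is Gaussian with unit variance, and its mean is the corresponding coordinate of $\vartheta$. The likelihood ratio is thus $\Lambda_\vartheta=\exp(\langle\Pi\vartheta,Y\rangle-\frac12\|\Pi\vartheta\|^2)$. Since $\Lambda_\vartheta^2=\Lambda_{2\vartheta}\exp(\|\Pi\vartheta\|^2)$ and $\mathbb E_0\Lambda_{2\vartheta}=1$, the result follows from the Cauchy–Schwarz inequality. $\square$

**Theorem 4.3.** *For each $p\ge2$ there are $L,\Delta,\kappa>0$ with the following property. For every sufficiently small $\epsilon$, there is a polytope $\mathcal F$ such that every randomized algorithm that knows $\mathcal F$ and makes at most $\kappa\epsilon^{-(p+1)/p}$ objective evaluations of order $p$, at arbitrary points, fails with probability at least $3/4$ to find an $x\in\mathcal F$ with*
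$$
\min\{\chi_f(x),\pi_f(x)\}\le\epsilon
$$
*for some polynomial $f$ of degree $p+1$ satisfying AS.3 and AS.4. For deterministic algorithms, the dimension can be taken polynomial in $1/\epsilon$.*

**Proof.** Take $\lambda=65(1+L)\epsilon$. By Lemma 4.1 and (2.5), a successful output has $\xi_N\ge h-\epsilon\ge h/2$. It suffices to consider an algorithm making $N-1$ evaluations, whose output we regard as its $N$-th point. Let $V_k$ be the span of the $z$-parts of its first $k$ points.

Let $e_j$ be the coordinate vector of $\xi_j$, and set
$$
T_j=-\tfrac78\,e_{j-1}^{\otimes p}\otimes e_j,\qquad A=\sum_{j=2}^NT_j+Z .
$$
The unknown data in $f$ are $s_1$ and $A$. Let $\Pi_k$ be the orthogonal projector, for the Frobenius inner product, onto the orthogonal complement of $(V_k^\perp)^{\otimes(p+1)}$. In every term of a derivative of $A[z]^{p+1}$ of order at most $p$, at least one argument of $A$ equals $z$. The $k$-th answer is therefore determined by $s_1$ and $\Pi_kA$. We also have
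$$
\|\Pi_kT_j\|_F^2\le1-\big(1-\|P_{V_k}e_{j-1}\|^2\big)^p\big(1-\|P_{V_k}e_j\|^2\big)\le p\|P_{V_k}e_{j-1}\|^2+\|P_{V_k}e_j\|^2. \tag{4.3}
$$

Choose the labels independently and uniformly, and let $Z=\nu W$, where $W$ has independent standard Gaussian entries. There is a constant $C_p$ such that $\|W\|\le C_p\sqrt{Nm}$ with probability at least $7/8$ (see [16]). We set $\nu=\nu_0/(C_p\sqrt{Nm})$. Then $Z$ is small with probability at least $7/8$, and $m\nu^2$ does not depend on $m$.

For numbers $b_1,\ldots,b_N$ to be chosen, let $\mathcal E_k$ be the event that
$$
\|P_{V_k}e_j\|^2\le b_k/m\quad\text{for all }j\ge k .
$$
If $V_k$ is independent of $s_k,\ldots,s_N$, each of these squared norms has mean at most $N/m$, and $\mathcal E_k$ fails with probability at most $N^2/b_k$. This applies directly to $k=1$.

For $k\ge2$, the same independence holds in the comparison experiment in which $T_k,\ldots,T_N$ are deleted from $A$. Condition on the labels and on the random choices of the algorithm, and set
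$$
\vartheta=\nu^{-1}\sum_{j\ge k}T_j,\qquad Y=\nu^{-1}\Big(A-\sum_{2\le j<k}T_j\Big)=\vartheta+W .
$$
The event $\mathcal E_{k-1}\setminus\mathcal E_k$ is determined by $\Pi_1Y,\ldots,\Pi_{k-1}Y$. On this event, (4.3) gives
$$
\|\Pi_{k-1}\vartheta\|_F^2\le\frac{(p+1)N^2b_{k-1}}{m\nu^2}.
$$
We apply Lemma 4.2 and remove the conditioning by Jensen's inequality, obtaining
$$
\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le\Big[\frac{N^2}{b_k}\exp\Big(\frac{(p+1)N^2b_{k-1}}{m\nu^2}\Big)\Big]^{1/2}.
$$

Set $b_1=8N^3$, and choose $b_2,\ldots,b_N$ in turn so that each right side is at most $1/(8N)$. These choices do not depend on $m$, and they give $\mathbb P(\mathcal E_N)\ge7/8$. On $\mathcal E_N$, a feasible output satisfies $\xi_N\le\varrho\sqrt{b_N/m}$, which is less than $h/2$ if $m$ is large enough. With probability at least $3/4$, therefore, $Z$ is small and the algorithm fails. By averaging, some fixed labels and some small $Z$ give a failure probability of at least $3/4$.

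For a deterministic algorithm we choose the data adaptively instead. Once the $k$-th point is known, select $s_k$ so that $\|P_{V_k}e_k\|^2\le N/m$, and use $e_k-P_{V_k}e_k$ in place of $e_k$ in the tensors $T_j$. Let $A$ be the sum of the modified tensors. Those with $j>k$ are annihilated by $\Pi_k$, so the $k$-th answer does not depend on later choices. The modification amounts to a tensor $Z$ with $\|Z\|\le(p+1)N\sqrt{N/m}$, and a feasible output has $\xi_N\le\varrho\sqrt{N/m}$. A value of $m$ polynomial in $1/\epsilon$ makes $Z$ small and $\xi_N<h/2$. $\square$

The problem classes of [8] require derivative bounds on the whole space. These follow from a truncation.

**Corollary 4.4.** *Fix integers $p'>p\ge2$. Fix positive bounds on the initial optimality gap and on the global Lipschitz constants of $\nabla f$ and $\nabla^{p'}f$. In sufficiently high dimension, finding a point of a known polytope at which $-\nabla f$ is within $\epsilon$ of the normal cone requires $\Omega(\epsilon^{-(p+1)/p})$ objective evaluations of order $p$, even for randomized algorithms succeeding with probability $1/2$.*

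**Proof.** Write the objective of Theorem 4.3 as $\varphi'(0)t+U(z)$. Let $\sigma$ be a smooth, compactly supported scalar function, equal to the identity near $[0,1]$ and with $|\sigma(v)|\le|v|$. We apply it coordinatewise. Let $\gamma$ be smooth, equal to one on $[0,2]$ and to zero beyond $4$, and define
$$
\tilde f(z,t)=\varphi'(0)t+\gamma(\|z\|^2/\varrho^2)\,U(\sigma(z)).
$$
This function agrees with $f$ near $\mathcal F$. One evaluation of $\tilde f$ can be computed from one evaluation of $f$, so the lower bound applies to $\tilde f$.

For $\|z\|\le2\varrho$, every derivative of $U\circ\sigma$ of fixed order at least two is bounded by a constant, by the argument of Lemma 4.1 and the smallness of $Z$. As $U(0)=0$ and $\|\nabla U(0)\|\le1$, the gradient and value of $U\circ\sigma$ are $O(\varrho)$ and $O(\varrho^2)$ there. The $j$-th derivative of the radial factor is $O(\varrho^{-j})$. Leibniz's rule thus bounds every derivative of $\tilde f$ of fixed order at least two, globally and independently of $\epsilon$ and the dimension.

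Multiplying $\tilde f$ by a small constant meets the prescribed bounds and changes the tolerance only by a constant factor. Finally, the distance from $-\nabla f(x)$ to the normal cone is at least $\chi_f(x)$. $\square$

## 5 Discussion

We have determined, under AS.1–AS.4, the optimal dimension-independent orders of both objective and constraint evaluations for problem (2.1). The two counts respond differently to derivative information. Each additional derivative order reduces the number of objective evaluations, as found in [5, 6]. The number of constraint evaluations for $\chi_f$ falls from $\epsilon^{-4}$ to $\epsilon^{-7/2}$ at $p=2$ and does not fall again, even if the objective is a polynomial given in closed form. For $\pi_f$ it does not fall at all. Thus the choice between the measures of [5] and [6] has no effect on the exponent for cheap constraints, but changes it when the constraints are counted and $p\ge2$.

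Section 4 shows that the objective evaluation bound of [5, 6] cannot be improved, for any $p\ge2$, by assuming more smoothness. Together with the upper bound in [8], Corollary 4.4 identifies the objective complexity left open there as $\Theta(\epsilon^{-(p+1)/p})$. Since the examples of Section 4 have cheap constraints only, they are also instances of the general constrained problem of [5], with no equality constraints.

These results have limitations. They concern the dependence on $\epsilon$, and we do not claim that the dependence on $L$, $r$ and $\Delta$ is optimal. Algorithm 2.1 needs $L$ and $r$, unlike the adaptive method of [5], and it treats projections onto $\mathcal D$ as free. The norm in $\chi_f$ is Euclidean. All examples are high-dimensional, and for the randomized part of Theorem 4.3 our proof uses a dimension given by a tower of exponentials.

Finally, Theorem 3.5 relies on the constraint being nonsmooth and available only through values and subgradients. It does not apply when $c$ has derivative bounds like those of $f$, or when exact projections onto $\mathcal F$ are supplied. Its part (A) uses a quartic objective, and we have not determined the number of constraint evaluations needed for $\chi_f$ when the objective is quadratic.
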